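# A DICHOTOMY FOR COPOSITIVE PLUS COMPLEMENTARITY PROBLEMS OVER FINITE DIMENSIONAL CONES

Claude

*Autonomous unpublished manuscript*

Lemke's theorem, that a feasible copositive plus linear complementarity problem has a solution, holds over polyhedral cones. Gowda and Seidman found a counterexample over every other finite dimensional closed convex cone. We determine how much of the theorem survives in finite dimensions. We classify problems by a subspace, called their type, and give a closedness condition on the cone and the type under which feasibility implies solvability. If the condition fails, then an *arbitrary* linear complementarity problem over a pointed closed cone, with a prescribed bound on its solutions, embeds in a feasible copositive plus problem of that type over a product cone. For a fixed non-polyhedral semialgebraic closed cone $C$, the solvable members of an affine family of feasible copositive plus problems over a power of $C$ can form any semialgebraic set. If $C$ is defined over $\mathbb Q$, deciding the solvability of such problems, with data in a suitable fixed number field, is $\exists\mathbb R$-complete. We also answer the question of Gowda and Seidman on operators that are not self-adjoint.

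Key Words: Linear complementarity, copositive plus, closed linear image, universality, existential theory of the reals.

## 1 Introduction

Let $K$ be a convex cone in a finite dimensional real inner product space $H$, with dual cone $K^*$. Given a linear operator $T$ and a vector $q$, the problem $GLCP(T,K,q)$ asks for an $x$ with
$$x\in K,\qquad Tx+q\in K^*,\qquad \langle Tx+q,x\rangle=0 .$$
It is *feasible* if the first two conditions can be met. The operator, or the problem, is *copositive plus* if $\langle Tk,k\rangle\ge0$ on $K$ and $(T+T^*)k=0$ for every $k\in K$ with $\langle Tk,k\rangle=0$.

Lemke [14] proved that a feasible copositive plus problem over $\mathbb R^n_+$ is solvable. A nonconvex question is thereby reduced to a convex one. Gowda and Seidman [11] asked how far this reduction extends. In finite dimensions they showed that it is valid for all data exactly when the closed cone $K$ is polyhedral, and that it is valid over every closed cone when $q$ is interior to $K^*-T(K)$. Further results under interior conditions are in [8, 10]. For boundary points $q$ they gave a closedness criterion when $T$ is self-adjoint, and asked whether self-adjointness is needed [11, Problem 1].

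This article is about the boundary case. Our results are the following.

* **An exact criterion.** The *type* of a problem records directions along which $\langle Tx+q,x\rangle$ is constant. A closedness condition (CL) on the cone and the type ensures that feasibility implies solvability, with no symmetry assumption (Theorem 3.1). Apart from one trivial case, (CL) is also necessary for all feasible copositive plus problems of that type to be solvable (Theorem 3.3).
* **A dichotomy.** If (CL) fails for a closed cone $C$, then problems of the same type over products with $C$ encode all bounded complementarity problems over pointed closed cones (Theorem 5.1). If $C$ is any non-polyhedral closed cone, then *every* problem over a pointed closed cone $K$ is equivalent to a feasible copositive plus problem over $K\times C$ (Theorem 5.2).
* **Universality.** Suppose that $C$ is also semialgebraic. Over powers of $C$, the sets that occur as the solvable part of an affine subspace of feasible right-hand sides are exactly the semialgebraic sets (Theorem 6.1). For $C$ defined over $\mathbb Q$ and data in a suitable number field, solvability of feasible copositive plus problems is NP-complete over $\mathbb R^n_+\times C$ and $\exists\mathbb R$-complete over $C^m$ (Theorem 7.1).

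Several ingredients come from earlier work. Pulling a problem back along a linear map, and the use of Mirkil's theorem [16], are from [11]. Closedness conditions are classical in conic linear programming [17, 19]. Regularization, and the addition of a large rank one operator, are standard in complementarity theory [4, 8]. Hardness of equilibrium problems with a side condition goes back to Gilboa and Zemel [9], and arithmetic is simulated by equilibria in [5, 6]. Miltzow and Schmiermann [15] derive $\exists\mathbb R$-hardness from a general curved constraint, by a method which does not appear to give universality. Here the homogeneity of the cone yields exact multiplication.

Sec. 2 collects four lemmas. Sec. 3 contains the criterion, and Sec. 4 shows that the hypothesis proposed in [11] cannot replace it. The dichotomy, universality and complexity results occupy Secs. 5, 6 and 7. We close with open problems.

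## 2 Preliminaries

All spaces are finite dimensional. A *cone* is convex and contains $0$, but need not be closed. If $K$ is closed and *pointed*, that is, $K\cap(-K)=\{0\}$, then $\operatorname{int}K^*\neq\emptyset$. For each $e\in\operatorname{int}K^*$ there is then a $\kappa\ge1$ with
$$\|x\|\le\kappa\langle e,x\rangle\qquad(x\in K).\tag{2.1}$$

An operator $T$ is *monotone* if $\langle Tx,x\rangle\ge0$ on the whole space. It is *coercive on* $K$ if $\langle Tx,x\rangle\ge\gamma\|x\|^2$ on $K$ for some $\gamma>0$. Either property makes $T$ copositive plus. We write $(u\otimes v)x=\langle v,x\rangle u$ and $t_+=\max(t,0)$. The three dimensional Lorentz cone is
$$L=\{(t,\xi,\eta):t\ge(\xi^2+\eta^2)^{1/2}\}.$$

A problem over a product $K_1\times\dots\times K_r$ will be given by its *rows* $K_i\ni x_i\perp r_i$, where $r_i$ is an affine function of all the variables. The row means that $x_i\in K_i$, $r_i\in K_i^*$ and $\langle x_i,r_i\rangle=0$. Multiplying $r_i$ by a positive *weight* changes neither the feasible points nor the solutions.

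**Lemma 2.1** *If $T$ is coercive on $K$, then $GLCP(T,K,q)$ is feasible for every $q$. It is solvable if $K$ is closed.*

**Proof:** If the cone $K^*-T(K)$ were not the whole space, some $d\ne0$ would be nonnegative on it. Then $d\in\operatorname{cl}K$ and $\langle Td,d\rangle\le0$, contrary to coercivity. This proves feasibility.

The second assertion is classical (cf. [13]). By the Hartman–Stampacchia theorem [12], the compact convex set $K_r=\{k\in K:\|k\|\le r\}$ contains an $x$ with $\langle Tx+q,k-x\rangle\ge0$ for all $k\in K_r$. Taking $k=0$ gives $\|x\|\le\|q\|/\gamma$. For larger $r$ the inequality therefore extends to all $k\in K$, and $x$ is a solution. ∎

**Lemma 2.2** (cf. [11]) *Let $B$ be linear. A point $x\in K$ is feasible for, or solves, the pull-back $GLCP(B^*TB,K,B^*q)$ if and only if $Bx$ is feasible for, or solves, $GLCP(T,B(K),q)$. The properties of being copositive plus, monotone and self-adjoint pass to the pull-back.*

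**Proof:** We have $B^*y\in K^*$ if and only if $y\in B(K)^*$, and $\langle B^*y,x\rangle=\langle y,Bx\rangle$. The rest is immediate from the definitions. ∎

Call a problem a *chain* if its $i$-th row is $T_ix_i$ plus an affine function of $x_1,\dots,x_{i-1}$, with $T_i$ coercive on $K_i$.

**Lemma 2.3** *The rows of a chain can be weighted, independently of their constant terms, so that its operator is coercive on $K_1\times\dots\times K_r$. If every $T_i$ is positive definite, the operator can be made positive definite.*

**Proof:** By induction it suffices to treat $r=2$. With weights $1$ and $\delta$, the quadratic form is at least
$$\gamma\|x_1\|^2+\delta\gamma\|x_2\|^2-\delta\lambda\|x_1\|\|x_2\|,$$
where $\lambda$ is the norm of the off-diagonal block. This is positive definite when $\delta\lambda^2<4\gamma^2$. For the last assertion, take each $K_i$ to be the whole space. ∎

**Lemma 2.4** *A non-polyhedral closed cone $C$ has a linear image $E=B(C)\subset\mathbb R^2$ such that*
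$$\{(\alpha,\beta):\alpha\ge0,\ \beta>0\}\subset\operatorname{int}E,\qquad E\subset\{\beta\ge0\},\qquad(1,0)\notin E.\tag{2.2}$$
*For such an $E$ we have $E^*\subset\mathbb R^2_+$. For $\sigma,\tau\ge0$, the problem $E\ni z\perp z-(\sigma,\tau)$ is unsolvable exactly when $\sigma>0$ and $\tau=0$.*

**Proof:** By Mirkil's theorem [16], a closed cone whose two dimensional projections are all closed is polyhedral. So $C$ has a planar image $E$ which is not closed, and $E$ must have interior points. Choose $u\in\operatorname{cl}E\setminus E$ and $w\in\operatorname{int}E$. Since $u$ is a nonzero boundary point, the line $\mathbb Ru$ supports $E$. Thus (2.2) holds in the basis $u,w$.

Now $\mathbb R^2_+\subset\operatorname{cl}E$, whence $E^*\subset\mathbb R^2_+$. If $z$ solves the stated problem and $r=z-(\sigma,\tau)$, then $\|r\|^2=-\langle r,(\sigma,\tau)\rangle\le0$. A solution therefore exists if and only if $(\sigma,\tau)\in E$. ∎

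## 3 An Existence Result and Its Converse

In this section $K\subset H$ is a closed cone and $D=K\times K^*$. A *skew subspace* of $H\times H$ is a set
$$G=\{(n,An):n\in N\},$$
where $N$ is a subspace of $H$ and $A^*=-A$. Let $P$ be the orthogonal projection onto $N^\perp$, and put
$$G^\#=\{(x,y):\langle y,n\rangle+\langle x,An\rangle=0\ \ (n\in N)\}=\{(x,y):y-Ax\in N^\perp\}.$$
Our closedness condition on the pair $(K,G)$ is:

**(CL)** *Every $(x,y)\in G^\#\cap\operatorname{cl}(D+G)$ with $\langle x,y\rangle\le0$ belongs to $D+G$.*

For a copositive plus problem $GLCP(T,K,q)$ put
$$Z=\{d\in K:Td\in K^*,\ \langle Td,d\rangle=0,\ \langle q,d\rangle=0\},\qquad N_0=\operatorname{Ker}(T+T^*)\cap\{q\}^\perp .$$
Then $Z\subset N_0$. We say that the problem is *of type* $G$ if $G=\{(n,Tn):n\in N\}$ for some subspace $N$ with $Z\subset N\subset N_0$. Every copositive plus problem has at least one type.

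Such a $G$ is skew, with $A=(T-T^*)/2$. The functions $\langle Tx,x\rangle$ and $\langle q,x\rangle$ are invariant under translation by $N$, and all pairs $(x,Tx)$ and $(x,Tx+q)$ lie in $G^\#$.

**Theorem 3.1** *If $(K,G)$ satisfies* (CL), *then every feasible copositive plus problem of type $G$ over $K$ is solvable.*

**Proof:** Let $x_0$ be feasible and write $Q(x)=\langle Tx,x\rangle$. As in [11],
$$d\in K,\quad Td\in K^*,\quad Q(d)=0\quad\Longrightarrow\quad\langle q,d\rangle\ge-\langle Tx_0,d\rangle=\langle x_0,Td\rangle\ge0.\tag{3.1}$$
Let $\varepsilon_j\downarrow0$. By Lemma 2.1 there is a solution $x_j$ of $GLCP(T+\varepsilon_jI,K,q)$.

We first show that $v_j:=\varepsilon_jx_j$ tends to $0$. Complementarity gives
$$\varepsilon_j^{-1}Q(v_j)+\|v_j\|^2+\langle q,v_j\rangle=0 .$$
Hence $\|v_j\|\le\|q\|$ and $Q(v_j)\to0$. Also $Tv_j+\varepsilon_j(q+v_j)\in K^*$. Every cluster point $d$ of $\{v_j\}$ thus satisfies the hypotheses of (3.1), so that $\|d\|^2\le-\langle q,d\rangle\le0$.

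Now put $u_j=Px_j$. Then
$$(u_j,\,Tu_j+q+v_j)\in D+G,\qquad0\le Q(u_j)\le-\langle q,u_j\rangle.\tag{3.2}$$
Suppose that, along a subsequence, $\|u_j\|\to\infty$ and $u_j/\|u_j\|\to u$. By (3.2),
$$(u,Tu)\in\operatorname{cl}(D+G),\qquad Q(u)=0,\qquad\langle q,u\rangle\le0 .$$
By (CL) there is a $d\in u+N$ with $d\in K$ and $Td\in K^*$. We have $Q(d)=0$ and $\langle q,d\rangle\le0$, so (3.1) gives $d\in Z\subset N$. This is impossible, because $u$ is a unit vector in $N^\perp$.

We may therefore assume that $u_j\to u$. By (3.2), $(u,Tu+q)\in\operatorname{cl}(D+G)$ and $\langle Tu+q,u\rangle\le0$. By (CL) some $x\in u+N$ is feasible. Since $\langle Tx+q,x\rangle=\langle Tu+q,u\rangle\le0$, this $x$ is a solution. ∎

**Lemma 3.2** *Let $(\bar x,\bar y)$ violate* (CL). *Let $R$ be self-adjoint and monotone with kernel $N$, and put $T=A+R$ and $q=\bar y-T\bar x$. Then $q\in N^\perp$, and $GLCP(T,K,q)$ is monotone, of type $G$, and unsolvable.*

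**Proof:** We have $q=(\bar y-A\bar x)-R\bar x\in N^\perp$. So $N_0=N$ and the problem is of type $G$.

Suppose that $x$ is a solution, and let $y=Tx+q$. The functional $(u,v)\mapsto\langle u,y\rangle+\langle x,v\rangle$ is nonnegative on $D$ and zero on $G$. It is therefore nonnegative at $(\bar x,\bar y)$, and
$$\langle R(\bar x-x),\bar x-x\rangle=\langle\bar y-y,\bar x-x\rangle=\langle\bar x,\bar y\rangle-\langle\bar x,y\rangle-\langle x,\bar y\rangle\le0 .$$
Thus $n=\bar x-x$ lies in $N$. But then $(\bar x,\bar y)=(x,y)+(n,An)\in D+G$, a contradiction. ∎

**Theorem 3.3** *For a closed cone $K$ and a skew subspace $G$, the following are equivalent:*

*(a) Every feasible copositive plus problem of type $G$ over $K$ is solvable.*

*(b) Every feasible monotone problem of type $G$ over $K$ is solvable.*

*(c) Either* (CL) *holds, or $\langle x,y\rangle=0$ for all $(x,y)\in D\cap G^\#$.*

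**Proof:** (a)$\Rightarrow$(b): Monotone operators are copositive plus.

(b)$\Rightarrow$(c): Suppose that $(\bar x,\bar y)$ violates (CL), and that $(x_0,y_0)\in D\cap G^\#$ has $\langle x_0,y_0\rangle>0$. After multiplying $(x_0,y_0)$ by a large number, $u=x_0-\bar x$ and $v=y_0-\bar y$ satisfy $\langle u,v\rangle>0$. The vector $r=v-Au$ lies in $N^\perp$, and $\langle Pu,r\rangle=\langle u,v\rangle>0$. Hence
$$R=P-\frac{Pu\otimes Pu}{\|Pu\|^2}+\frac{r\otimes r}{\langle u,r\rangle}$$
is self-adjoint and monotone, has kernel $N$, and maps $u$ to $r$. The unsolvable problem of Lemma 3.2 then has $Tu=v$, so $Tx_0+q=y_0$. It is feasible, and (b) fails.

(c)$\Rightarrow$(a): In the first case use Theorem 3.1. In the second, every feasible point is a solution. ∎

**Remarks on Theorem 3.1**

(1) Condition (CL) holds whenever $D+G$ is closed. For $N=N_0$, the subspace $G$ is the kernel of $(x,y)\mapsto((T+T^*)x,\langle q,x\rangle,y-Tx)$. So *a feasible copositive plus problem is solvable if the cone*
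$$\{((T+T^*)k,\ \langle q,k\rangle,\ k^*-Tk):k\in K,\ k^*\in K^*\}\tag{3.3}$$
*is closed.*

(2) The three existence results of [11] are, in finite dimensions, special cases. If $K$ is polyhedral, so is $D+G$; this includes Lemke's theorem. If $Z=\{0\}$, take $N=\{0\}$. If $T$ is self-adjoint and $N=N_0$, then $D+G=(K+N_0)\times K^*$, so closedness of $K+N_0$ suffices (see Example 2).

(3) Let $K=K_1\times K_2$ with $K_1$ polyhedral, and let some feasible $x$ have $x_2\in\operatorname{int}K_2$ and $(Tx+q)_2\in\operatorname{int}K_2^*$. For $d\in Z$, the identity $\langle Tx+q,d\rangle+\langle x,Td\rangle=0$ forces $d_2=(Td)_2=0$. With $N=\operatorname{Span}Z$ the cone $D+G$ is closed, so the copositive plus problem is solvable.

## 4 Examples

**Example 1.** Problem 1 of [11] asks whether closedness of $(T+q\otimes q)(K)$ makes a feasible copositive plus problem solvable when $T$ is not self-adjoint. A conic linear program with an unattained optimum shows that it does not. Take
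$$K=L\times L,\quad T(x,y)=(-y,x),\quad q=(c,-b),\quad c=(1,0,-1),\quad b=(0,1,0).$$
Since $T$ is skew and invertible, $T+q\otimes q$ is invertible and maps $K$ onto a closed cone. The cone $K+N_0$ is closed as well, since $N_0$ is a hyperplane.

The point $x=(1,0,0)$, $y=0$ is feasible. At any feasible point both $y$ and $c-y$ lie in $L$, so $y$ is a multiple of $c$. Complementarity then reads $\langle c,x\rangle=0$, which gives $x=(t,0,t)$. But then $x-b\notin L$, so there is no solution.

**Example 2.** The proof of [11, Theorem 4.2] uses its hypothesis through the closedness of $K+N_0$. For self-adjoint monotone $T$, this is equivalent to closedness of $(T+q\otimes q)(K)$. For indefinite $T$ the latter condition is not enough. Take
$$K=\{k\in\mathbb R^3_+:k_2k_3\ge k_1^2\},\quad Tk=(k_1+2k_2,\ 2k_1+2k_2,\ 0),\quad q=(-1,0,0).$$
Here $T$ is self-adjoint and copositive plus, $(T+q\otimes q)(K)$ is a closed ray, and $(0,1,0)$ is feasible. A vector $(w_1,w_2,0)$ is in $K^*$ only if $w_1,w_2\ge0$. At a solution, complementarity would give $k_2=0$, hence $k_1=0$ and $w_1=-1$. So there is no solution.

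## 5 A Dichotomy

Let $C\subset H$ be a closed cone and $G\subset H\times H$ a skew subspace. Given another space $H'$, we identify $H$ with $\{0\}\times H$. Then $G$ can also serve as a type for problems in $H'\times H$.

**Theorem 5.1** *(i) Suppose that $(C,G)$ satisfies* (CL). *Then for every closed cone $K$, every feasible copositive plus problem of type $G$ over $K\times C$ is solvable.*

*(ii) Suppose that it does not. Let $K$ be any pointed closed cone, let $e\in\operatorname{int}K^*$ and $\rho>0$, and let $T$ and $q$ be arbitrary. Then there is a feasible copositive plus problem of type $G$ over $K\times\mathbb R^3_+\times C$ whose solution set projects onto*
$$\{x:x\text{ solves }GLCP(T,K,q),\ \langle e,x\rangle\le\rho\}.$$

**Proof:** (i) The cone $K\times K^*$ is closed, and $\langle x,y\rangle\ge0$ on it. So (CL) passes from $(C,G)$ to $(K\times C,G)$, and Theorem 3.1 applies.

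(ii) By Lemma 3.2 with $R=P$, there is a $q_0\in N^\perp$ for which $GLCP(A+P,C,q_0)$ is unsolvable. By homogeneity, for $\sigma\ge0$ the problem $GLCP(A+P,C,\sigma q_0)$ is solvable only when $\sigma=0$. Write $t=M(\langle e,x\rangle+\xi-\rho)$ and consider
$$\begin{aligned}
K\ni x&\perp Tx+q+te, &\qquad \mathbb R_+\ni\xi&\perp t,\\
\mathbb R_+\ni\sigma'&\perp\sigma', & \mathbb R_+\ni\sigma&\perp\sigma+\sigma'-t,\\
C\ni c&\perp(A+P)c+\sigma q_0 .
\end{aligned}$$

The block $(x,\xi)$ has the quadratic form $\langle Tx,x\rangle+M(\langle e,x\rangle+\xi)^2$. By (2.1) this is coercive on $K\times\mathbb R_+$ for large $M$. The last row contributes $\|Pc\|^2+\sigma\langle q_0,Pc\rangle$. The whole form is therefore that of a chain in the variables $(x,\xi),\sigma',\sigma,Pc$. Choose weights by Lemma 2.3, normalized so that the last weight is $1$.

The weighted form is nonnegative on the cone, vanishes there only at points of $N$, and is invariant under translation by $N$. The constant vector is orthogonal to $N$, and the operator agrees with $A$ on $N$. So the problem is copositive plus and of type $G$.

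For feasibility take $x=0$, $c=0$, $\sigma=0$ and $\sigma'=t$, with $\xi$ so large that $t\ge0$ and $q+te\in K^*$.

At a solution, $t\ge0$, $\sigma'=0$ and $\sigma=t$, while the last row forces $\sigma=0$. Hence $x$ solves $GLCP(T,K,q)$ and $\langle e,x\rangle\le\rho$. Conversely, such an $x$ extends to a solution with $\xi=\rho-\langle e,x\rangle$ and all other variables zero. ∎

With the type supplied by Mirkil's theorem, both the bound $\rho$ and the extra orthant can be removed.

**Theorem 5.2** *Let $C$ be a non-polyhedral closed cone and $K$ a pointed closed cone. For arbitrary $T$ and $q$, there is a feasible copositive plus problem over $K\times C$ whose solution set is carried onto that of $GLCP(T,K,q)$ by a linear-fractional map.*

**Proof:** Take $E=B(C)$ as in Lemma 2.4, take $e,\kappa$ as in (2.1), and let $M>\kappa^2(\|T\|+\|q\|)$. Write $s=\langle e,x\rangle+\beta$ and consider
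$$K\ni x\perp Tx+\beta q+M(s-1)e,\qquad E\ni(\alpha,\beta)\perp\big(\alpha-1,\ M(s-1)\big).\tag{5.1}$$
The quadratic form is $\langle Tx+\beta q,x\rangle+Ms^2+\alpha^2$. It is coercive on $K\times E$, since $\beta\ge0$ on $E$. By Lemmas 2.1 and 2.2, the pull-back to $K\times C$ is feasible and copositive plus, and its solutions map onto those of (5.1).

Let $(x,\alpha,\beta)$ solve (5.1). Since $E^*\subset\mathbb R^2_+$, we have $\alpha\ge1$. By (2.2), $\beta>0$ and $(\alpha,\beta)\in\operatorname{int}E$. The second row must then vanish. So $s=1$, and $x/\beta$ solves $GLCP(T,K,q)$.

Conversely, if $\hat x$ solves $GLCP(T,K,q)$ and $\beta=(1+\langle e,\hat x\rangle)^{-1}$, then $(\beta\hat x,1,\beta)$ solves (5.1). ∎

Self-adjointness gives no protection.

**Theorem 5.3** *In Theorem 5.2, suppose also that $\operatorname{int}K\neq\emptyset$. Then there is a feasible, self-adjoint, copositive plus problem over $K\times K^*\times C\times C$ which is solvable if and only if $GLCP(T,K,q)$ is.*

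**Proof:** Fix $e'\in\operatorname{int}K$. For $(x,y,(\alpha,\beta),z)\in K\times K^*\times E\times E$, put
$$s=\langle e,x\rangle+\langle e',y\rangle+\beta,\qquad g=\langle x,y\rangle+\|y-Tx-\beta q\|^2,\qquad r=z-(1-s,0),$$
and let $f=g+(s-1)^2+(\alpha-1)^2+\|r\|^2$. Consider the problem whose rows are the partial gradients of $f$. Its operator is self-adjoint. It is coercive, because on the cone the quadratic part of $f$ is at least $s^2+\alpha^2+\|z+(s,0)\|^2$. As before, its pull-back is feasible and copositive plus.

At a solution, the argument for (5.1) shows that $\beta>0$ and $\partial f/\partial\beta=0$. The row for $z$ and Lemma 2.4 give $s\ge1$ and $r_1\ge0$. By complementarity and Euler's identity,
$$0=\langle\nabla_xf,x\rangle+\langle\nabla_yf,y\rangle+\beta\,\partial f/\partial\beta=2g+2s(s-1)+2sr_1 .$$
Hence $g=0$, and $x/\beta$ solves $GLCP(T,K,q)$.

Conversely, a solution of $GLCP(T,K,q)$, scaled so that $s=1$, gives a zero of $f$ with $\alpha=1$ and $z=0$. This point minimizes $f$ over the cone, and so solves the new problem. ∎

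## 6 A Characterization of Solvability Sets

Let $C$ be a closed cone. Call $\Sigma\subset\mathbb R^k$ a *solvability set over* $C$ if there are an integer $m$, a copositive plus operator $T$ on $C^m$, and an injective affine map $p\mapsto q(p)$ such that

> $GLCP(T,C^m,q(p))$ is feasible for all $p\in\mathbb R^k$, and is solvable exactly for $p\in\Sigma$.

A set is *semialgebraic* (*semilinear*) if it is a finite Boolean combination of sets $\{f>0\}$ with $f$ polynomial (affine). We use the standard properties of such sets [2, 7].

**Theorem 6.1** *Let $C$ be a closed cone.*

*(a) If $C$ is polyhedral, the only solvability set in $\mathbb R^k$ is $\mathbb R^k$.*

*(b) If $C$ is not polyhedral, every semilinear set is a solvability set, with $T$ monotone.*

*(c) If $C$ is semialgebraic and not polyhedral, the solvability sets are exactly the semialgebraic sets.*

*(d) If $C=L$, every semialgebraic set is a solvability set, with $T$ monotone.*

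The main step is exact multiplication over a cone of unknown shape. Two vectors of $C$ complementary to the same dual vector lie in one face. On a curved part of the boundary, this makes suitable coordinates of the two vectors proportional.

**Lemma 6.2** *Let $C\subset\mathbb R^d$ be closed, pointed, semialgebraic and not polyhedral. There are a coercive operator $T_\times$ on $K_\times=\mathbb R^2_+\times C^3$, a linear map $q_\times$ and a linear functional $\ell$, all with rational entries, with the following property. Whenever $u>0$, $|v|\le u$ and $w\ge0$, the functional $\ell$ takes the value $vw/u$ at every solution of $GLCP(T_\times,K_\times,q_\times(u,v,w))$.*

**Proof:** Fix a rational $e\in\operatorname{int}C^*$. Let $h$ be the support function of the compact base $\Delta=\{k\in C:\langle e,k\rangle=1\}$. Being semialgebraic, $h$ is twice continuously differentiable on a dense open set $U$ with finitely many components.

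If the Hessian of $h$ vanished on $U$, then $\nabla h$ would take only finitely many values $k_1,\dots,k_r\in\Delta$ there. We would have $h=\max_i\langle\cdot,k_i\rangle$ on $U$, and hence everywhere, so $\Delta$ would be a polytope. There are therefore rational $a\in U$ and $b$ such that the convex function
$$\varphi(t)=h(a+tb)$$
has $\varphi''(0)>0$.

Shorten $b$, then multiply $a$ and $b$ by a large number, and then add multiples of $e$ to $b$ and to $a$. Since $h(c+\lambda e)=h(c)+\lambda$, we can arrange in this way that
$$\varphi\text{ is differentiable at each point of }[0,1],\qquad\varphi'(0)<-1,\qquad\varphi'(1)>1,\qquad\varphi>0\text{ on }\mathbb R.\tag{6.1}$$

The variables are $\theta,\theta'\in\mathbb R_+$ and $x,x',x''\in C$. Write
$$y=\langle e,x\rangle e-ua-\theta b,\qquad g=\langle b,x'\rangle-v,$$
and take the rows
$$\begin{aligned}
&\mathbb R_+\ni\theta\perp\theta+\theta'-u+\varepsilon g,&&\mathbb R_+\ni\theta'\perp\theta+\theta'-u-\varepsilon g,\\
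&C\ni x\perp y,&&C\ni x'\perp y+(\langle e,x'\rangle-u)e,\\
&C\ni x''\perp y+(\langle e,x''\rangle-w)e .
\end{aligned}$$
For $\varepsilon=0$ this is a chain in $(\theta,\theta'),x,x',x''$. Its diagonal forms are $(\theta+\theta')^2$, $\langle e,x\rangle^2$, $\langle e,x'\rangle^2$ and $\langle e,x''\rangle^2$. Choose rational weights that make it coercive. Then fix a rational $\varepsilon>0$ small enough to preserve coercivity.

To analyze the solutions, note that
$$C\ni k\perp\langle e,k\rangle e-c\quad\Longrightarrow\quad\langle e,k\rangle=h(c)_+ .\tag{6.2}$$
Indeed, membership in $C^*$ says that $\langle e,k\rangle\ge h(c)$, and complementarity gives $\langle e,k\rangle^2=\langle c,k\rangle\le h(c)\langle e,k\rangle$.

Take a solution and put $t=\theta/u$. By (6.2), $\langle e,x\rangle=u\varphi(t)$. So $y=u(\varphi(t)e-a-tb)$ and $h(-y)=0$. Applying (6.2) to the last two rows, and then using complementarity, we get
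$$\langle e,x'\rangle=u,\qquad\langle e,x''\rangle=w,\qquad\langle y,x'\rangle=\langle y,x''\rangle=0 .$$
Any $k\in\Delta$ with $\langle y,k\rangle=0$ attains the maximum defining $\varphi(t)$. Thus $\langle b,k\rangle$ is a subgradient of $\varphi$ at $t$. With $k=x'/u$ and (6.1), it follows that $g<0$ if $t=0$, and $g>0$ if $t\ge1$.

If $g>0$, the first row exceeds the second and so is positive. Then $\theta=0$ and $g<0$, a contradiction. If $g<0$, then likewise $\theta'=0$. Adding the first two rows gives $\theta\ge u$, so $g>0$, again a contradiction.

Therefore $g=0$ and $0<t<1$. The only subgradient at $t$ is $\varphi'(t)=v/u$. Taking $k=x''/w$ gives $\langle b,x''\rangle=vw/u$. The same holds for $w=0$, since then $x''=0$. Put $\ell=\langle b,x''\rangle$. ∎

**Proof of Theorem 6.1:** Part (a) follows from Remark 2. Over a semialgebraic cone, every solvability set is semialgebraic by the Tarski–Seidenberg theorem. It remains to realize a given $\Sigma$.

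The orthogonal projection of $C$ along $C\cap(-C)$ is closed, pointed and not polyhedral, and it is semialgebraic if $C$ is. By Lemma 2.2 we may therefore assume that $C$ is pointed.

We build a chain whose cones are products of copies of $\mathbb R_+$ and $C$, and whose constant terms are affine in $p$. It is solvable for every $p$, by Lemma 2.1 applied to one block at a time. Say that it *computes* a function $F(p)$ if a fixed affine function of $p$ and the variables equals $F(p)$ at every solution.

If $F$ is computed, appending the row $\mathbb R_+\ni t\perp t-F$ computes $F_+$. Absolute values and minima of computed functions can thus be computed as well. We begin with the rows computing the $(p_i)_+$; these make $q(p)$ injective.

We claim that for each polynomial $f$ occurring in the description of $\Sigma$, one can compute a function $\hat f$ having everywhere the sign of $f$. Let $\nu$ be the degree of $f$.

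In case (b), take $\hat f=f$.

In case (c), first compute $u=1+\sum|p_i|$. If $v$ and $w$ are computed and $|v|,|w|\le u$, the block of Lemma 6.2 computes
$$vw/u=v(w+u)/u-v .$$
Start from $w=1$ and apply this $\nu$ times, with $v\in\{1,p_1,\dots,p_k\}$. We obtain each monomial of $f$ divided by $u^\nu$, and all intermediate results lie in $[-1,1]$. Take $\hat f=f/u^\nu$.

In case (d), let $w$ be computed with $|w|\le1$, and put $r_i=(1+p_i^2)^{1/2}$. The row $L\ni x\perp x-(w,1,p_i)$ says that $x$ is the point of $L$ nearest to $(w,1,p_i)$, namely
$$x=\tfrac12(w+r_i)\,(1,\ 1/r_i,\ p_i/r_i).$$
It computes $w/r_i=2x_2-1$ and $wp_i/r_i=2x_3-p_i$, both in $[-1,1]$. Repetition computes $\hat f=f/(r_1\cdots r_k)^\nu$. This proves the claim.

Write the complement of $\Sigma$ as a finite union of sets
$$Y_j=\{f_{j1}=\dots=f_{jr}=0,\ g_{j1}>0,\dots,g_{js}>0\}.$$
Compute
$$\tau_j=\sum_i|\hat f_{ji}|,\qquad\sigma_j=\min\{1,(\hat g_{j1})_+,\dots,(\hat g_{js})_+\}.$$
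Then $p\in Y_j$ if and only if $\sigma_j>0$ and $\tau_j=0$. Finally, append the rows
$$E\ni z_j\perp z_j-(\sigma_j,\tau_j).$$
By Lemma 2.4, the resulting chain is solvable exactly for $p\in\Sigma$.

By Lemmas 2.3 and 2.1, after weighting it is coercive and feasible for every $p$. In cases (b) and (d) all its diagonal blocks are identities, so it can be made positive definite. Since $\mathbb R_+$ and $E$ are linear images of $C$, Lemma 2.2 pulls it back to the required problem over some $C^m$. ∎

**Remarks on Theorem 6.1**

(4) Lemma 6.2 uses semialgebraicity only to obtain the set $U$. Such a set exists for a cone definable in any o-minimal expansion of the real field [7]. So every semialgebraic set is a solvability set over every non-polyhedral closed cone of this kind, for example the exponential cone.

(5) Taking diagonal $2\times2$ blocks maps the cone of positive semidefinite matrices of order $2m$ onto a copy of $L^m$. By Lemma 2.2, part (d) and the hardness results below for $L^m$ also hold for semidefinite complementarity problems.

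## 7 The Complexity of Solvability

The class $\exists\mathbb R$ consists of the decision problems reducible in polynomial time to the existential theory of the reals. We use two known results.

* Solvability of linear complementarity problems over $\mathbb R^n_+$ with integer data is NP-complete [3].
* It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=1$ has a solution in $[\frac12,2]^n$ [1].

**Theorem 7.1** *Let $C\subset\mathbb R^d$ be a non-polyhedral closed cone which is semialgebraic and defined over $\mathbb Q$. There is a real number field $\mathbb F$, depending only on $C$, such that for data in $\mathbb F$:*

*(a) solvability over the cones $\mathbb R^n_+\times C$ is NP-complete;*

*(b) solvability over the cones $C^m$ is $\exists\mathbb R$-complete.*

*Both remain hard for problems that are feasible and copositive plus. If $C^*=C$, then (b) remains hard when the operator is, in addition, self-adjoint. For $C=L$ one can take $\mathbb F=\mathbb Q$.*

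**Proof:** Condition (2.2) is a first order condition over $\mathbb Q$ on the entries of $B$. By Tarski's transfer principle, $B$ can be chosen with algebraic entries. The projection of $C$ along $C\cap(-C)$, onto a pointed cone $C_0$, also has algebraic entries. Let $\mathbb F$ be generated by all these entries. For $L$, take $B(t,\xi,\eta)=(\xi,t-\eta)$.

For products of copies of $\mathbb R_+$ and $C_0$, the constant $\kappa$ in (2.1) can be taken independent of the number of factors. The constructions in Theorems 5.2 and 5.3 then take polynomial time.

(a) Hardness follows from [3] and Theorem 5.2.

For membership, guess which member of each complementary pair in the orthant vanishes. The conditions belonging to the orthant then define a polyhedron $\Pi$. Let $\pi$ send a point of $\Pi$ to the pair in $\mathbb R^{2d}$ formed by its $C$-variable and the corresponding row. We must certify that $\pi(\Pi)$ meets the fixed set
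$$\{(c,w)\in C\times C^*:\langle c,w\rangle=0\}.$$
The polyhedron $\Pi$ is generated by points and directions of polynomial size. By Carathéodory's theorem, at most $2d+1$ of their images are needed to generate any one point of $\pi(\Pi)$. Guess these generators, and verify that they are points or directions of $\Pi$. What remains is a first order condition of bounded size on their images. By quantifier elimination it amounts to a fixed list of polynomial sign tests.

(b) Membership is clear, since $C$ and $C^*$ have fixed quantifier-free descriptions.

For hardness, start from a system as in [1]. Introduce its unknowns by the rows $\mathbb R_+\ni\xi_i\perp0$. Any affine inequality $\lambda\ge0$ can be imposed by a row $\mathbb R_+\ni t\perp\lambda$, where the new variable $t$ occurs nowhere else. Impose the bounds and the linear equations in this way. For each equation $\xi_i\xi_j=1$, add the block of Lemma 6.2 for $C_0$, with $(u,v,w)=(2,\xi_i,\xi_j)$, and impose $\ell=\frac12$.

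Each such block has a solution by Lemma 2.1. The resulting problem, over a product of copies of $\mathbb R_+$ and $C_0$, is therefore solvable exactly when the system is. Apply Theorem 5.2 and pull back to a power of $C$. If $C^*=C$, use Theorem 5.3 instead. ∎

## 8 Concluding Remarks and Open Problems

(6) Over $\mathbb R^n_+$, Lemke's theorem and Farkas' lemma give a short certificate for every unsolvable copositive plus problem. By Theorem 7.1(a), polynomial time certificates cannot exist for all such problems over $\mathbb R^n_+\times L$ unless NP = coNP. In contrast, solvability of a monotone problem is a convex feasibility question over any cone. In the semidefinite case it is covered by Ramana's exact alternative [18].

(7) The hardness results concern exact solvability. By [11, Theorem 6.1], every feasible but unsolvable copositive plus problem has $q$ on the boundary of $K^*-T(K)$. Our results show how complicated the solvable part of that boundary can be.

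Three questions remain open here.

**Problem 1:** Can $T$ be taken monotone in Theorem 6.1(c) for every non-polyhedral semialgebraic closed cone?

**Problem 2:** Theorem 3.3 treats all problems of one type together. How hard is it to decide, for a single copositive plus operator on $L^m$, whether every feasible $q$ is solvable?

**Problem 3:** What compactness assumptions give a version of Theorems 3.1 and 3.3 in infinite dimensional Hilbert spaces?
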